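# A quantitative Parisi formula for Ising and spherical perceptrons with i.i.d. patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the limiting free energy of the Ising and spherical perceptrons when the pattern entries are i.i.d. with mean zero, variance one, and an otherwise arbitrary law. The potentials are i.i.d., uniformly Lipschitz, and integrable at the origin. For Ising spins the limit is the known Gaussian Parisi formula. For spherical spins it is a supremum of Parisi formulas over the localized part of the spin vector, and it can exceed the Gaussian value. We also bound the finite-size error of the expected free energy at every density and temperature. The error is $O(N^{-1/6})$ for Ising spins under a third-moment assumption. On the sphere it is $O(N^{-1/6}\log^2N)$ for Gaussian patterns and $O(N^{-1/12}\sqrt{\log N})$ for sub-Gaussian patterns. The main tool is a quantitative synchronization estimate, obtained by optimizing the exponents of a Ruelle cascade. As consequences, we show that the spherical free energy is universal at low density, that every non-Gaussian law violates universality for some potential at high density, and that the spherical ground state obeys a similar formula.

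## Contents

1. Introduction
2. Proof of the free energy formula for Gaussian patterns
3. Cavity in $M$
4. Cavity in $N$
5. Perturbation and synchronization
6. Non-Gaussian patterns

## Disclaimer

This paper was written by an AI system and has not been refereed. Apart from classical tools, its proofs use only the scalar identities quoted in Proposition 2.5, which come from the preprints [10, 25].

# 1 Introduction

We consider perceptrons whose patterns have independent entries with a general law. Let $\xi$ be a real random variable with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Let $u:\mathbb R\to\mathbb R$ be a random function with $\operatorname{Lip}(u)\le L$ almost surely and $\mathbb E|u(0)|<\infty$. The letter $g$ always denotes a standard Gaussian variable.

Take patterns $\xi_1,\dots,\xi_M\in\mathbb R^N$ whose entries are independent copies of $\xi$. Independently, take i.i.d. copies $u_1,\dots,u_M$ of $u$. Let $\mu_N^{\mathrm I}$ and $\mu_N^{\mathrm S}$ be the uniform probability measures on $\{-1,1\}^N$ and on the sphere of radius $\sqrt N$. For $\kappa\in\{\mathrm I,\mathrm S\}$, put

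$$
Z_{N,M}=\int\exp\Big\{\sum_{k\le M}u_k\Big(\frac{\xi_k\cdot\sigma}{\sqrt N}\Big)\Big\}\,\mu_N^\kappa(d\sigma),\qquad F_{N,M}=\frac1N\log Z_{N,M}.
$$

The inverse temperature is absorbed into $u$.

The statistical mechanics of this model goes back to Gardner [13]. Györgyi and Reimann [16] predicted a formula with continuous replica symmetry breaking. Shcherbina and Tirozzi [26] and Talagrand [27] proved replica-symmetric formulas under restrictions on the potential or the density. For Gaussian patterns, the limit at every density was found in 2026. The manuscripts [22, 23] treat bounded Borel potentials on the cube and bounded continuous potentials on the sphere. The draft [25] treats both priors with the random Lipschitz potentials considered here. Related approaches appear in [7, 11]. These results are asymptotic, and we know of no error estimate in the literature that holds at all densities and temperatures.

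For non-Gaussian patterns, Nakajima and Sun [21] proved universality for Ising perceptrons. Montanari and Saeed [18] proved it for empirical risk minimization over delocalized vectors. The full sphere contains vectors with a few macroscopic coordinates, whose projections remember the law of $\xi$. This effect is known to destroy universality in the Hopfield model [2] and for some matrix norms [4].

Our main theorem extends [25, Theorem 1.1] to every pattern law of finite variance, and makes it quantitative under moment assumptions. Let $\mathcal Q$ be the set of nondecreasing right-continuous paths $q:[0,1)\to[0,1]$. The Gaussian variational value is

$$
\mathcal P_\kappa(\alpha,u)=\inf_{q\in\mathcal Q}\{\mathcal A_\kappa(q)+\alpha\,\mathbb E\Phi_u(q)\},
$$

where $\mathcal A_\kappa$ and $\Phi_u$ are recalled after the theorem. For $w\in\ell^2$ with norm $|w|\le1$, define

$$
\rho_w=\sqrt{1-|w|^2},\qquad \Xi_w=\sum_{i\ge1}w_i\xi^{(i)},\qquad u^w(x)=u(\Xi_w+\rho_wx).
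$$

Here the $\xi^{(i)}$ are independent copies of $\xi$, independent of $u$. Thus $u^w$ is again a random $L$-Lipschitz potential. Set

$$
\mathcal P^\xi_{\mathrm I}(\alpha,u)=\mathcal P_{\mathrm I}(\alpha,u),\qquad
\mathcal P^\xi_{\mathrm S}(\alpha,u)=\sup_{|w|<1}\big\{\log\rho_w+\mathcal P_{\mathrm S}(\alpha,u^w)\big\}.\tag{1}
$$

**Theorem 1.1** (Free energy for i.i.d. patterns). *Let $\xi$ and $u$ be as above, and let $\kappa\in\{\mathrm I,\mathrm S\}$.*

*(i) If $M/N\to\alpha\in(0,\infty)$, then $F_{N,M}\to\mathcal P^\xi_\kappa(\alpha,u)$ in $L^1$.*

*(ii) If $N\ge2$ and $M\le\bar\alpha N$, then*

$$
\big|\mathbb EF_{N,M}-\mathcal P^\xi_\kappa(M/N,u)\big|\le
\begin{cases}
CN^{-1/6},&\kappa=\mathrm I,\ \mathbb E|\xi|^3<\infty,\\
CN^{-1/6}\log^2N,&\kappa=\mathrm S,\ \xi\text{ Gaussian},\\
CN^{-1/12}\sqrt{\log N},&\kappa=\mathrm S,\ \xi\text{ sub-Gaussian}.
\end{cases}
$$

*The constant $C$ depends only on $L$, $\bar\alpha$, and the third moment or sub-Gaussian constant of $\xi$. For Gaussian $\xi$, we have $\mathcal P^\xi_{\mathrm S}=\mathcal P_{\mathrm S}$.*

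The Ising case of (i) also follows from [25] by Lindeberg's method. The new assertions are the spherical formula (1) and the three error bounds. We do not claim that the exponents are optimal, and we do not treat the non-Lipschitz potentials allowed in [22, 23].

Here are the functionals. Let $a:[0,1)\to[0,\infty)$ be a bounded nondecreasing right-continuous path. Write $a_*=a(1-)$, $\gamma_a(t)=\operatorname{Leb}\{r:a(r)\le t\}$, and $\langle a,q\rangle=\int_0^1aq$. Consider the Parisi equation

$$
\partial_tf+\tfrac12\big(f_{xx}+\gamma(t)f_x^2\big)=0.\tag{2}
$$

Then $\Phi_u(q)=f(0,0)$ for the solution with $\gamma=\gamma_q$ and $f(1,\cdot)=u$. Similarly, $\mathcal S_{\mathrm I}(a)=f(0,0)-a_*/2$ for the solution with $\gamma=\gamma_a$ and $f(a_*,\cdot)=\log\cosh$. The spin costs are

$$
\mathcal A_{\mathrm I}(q)=\sup_a\big\{\mathcal S_{\mathrm I}(a)+\tfrac12\langle a,q\rangle\big\},\qquad
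\mathcal A_{\mathrm S}(q)=\frac12\int_0^1\Big\{\frac1{\int_t^1\gamma_q}-\frac1{1-t}\Big\}\,dt.
$$

## 1.1 Direct consequences of the free energy formula

In this subsection the spins are spherical. The proofs use the elementary Lemmas 6.1 and 6.2.

**Corollary 1.2** (Universality and its failure). *We always have $\mathcal P^\xi_{\mathrm S}(\alpha,u)\ge\mathcal P_{\mathrm S}(\alpha,u)$, with equality if $\alpha(L^2+3L)\le1/2$. Moreover,*

$$
\lim_{\alpha\to\infty}\alpha^{-1}\mathcal P^\xi_{\mathrm S}(\alpha,u)=\sup_{|w|<1}\mathbb E\,u(\Xi_w+\rho_wg).
$$

*If $\xi$ is not Gaussian, there is a bounded deterministic Lipschitz $u$ such that $\mathcal P^\xi_{\mathrm S}(\alpha,u)>\mathcal P_{\mathrm S}(\alpha,u)$ for all large $\alpha$.*

*Proof.* The choice $w=0$ gives the inequality. For the equality, fix $w$, put $\rho=\rho_w$, and let $\tilde u(x)=u(|w|g+\rho x)$. The Gaussian model with potential $\tilde u$ in dimension $N-1$ is the Gaussian model with potential $u$ on the section $\{\sigma_1=|w|\sqrt N\}$. The uniform measure on the sphere is an average of rotated sections. Jensen's inequality and Theorem 1.1 therefore give $\mathcal P_{\mathrm S}(\alpha,\tilde u)\le\mathcal P_{\mathrm S}(\alpha,u)$.

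Fix a smooth realization of $u$ and a step path $q$. Let $f$ solve (2) with $\gamma=\gamma_q$ and terminal function $u(\rho\,\cdot)$. Along $dX=\gamma f_x\,dt+dW$, we have $df_x=f_{xx}\,dW$, and $f_{xx}$ has drift $-\gamma f_{xx}^2$. The first fact gives $\mathbb E\int_0^1f_{xx}^2\le\rho^2L^2$. The second gives

$$
f_{xx}(0,X_0)=\mathbb Ef_{xx}(t,X_t)+\mathbb E\int_0^t\gamma f_{xx}^2 .
$$

Averaging over $t$ yields $|f_{xx}(0,\cdot)|\le\rho L+\rho^2L^2$. Hence $G(y)=\Phi_{u(y+\rho\,\cdot)}(q)=f(0,y/\rho)$ satisfies $|G'|\le L$ and $|G''|\le L/\rho+L^2$. Separating the cases $|w|\ge2/3$ and $|w|<2/3$, we obtain

$$
|\mathbb EG(\Xi_w)-\mathbb EG(|w|g)|\le\min\{2L|w|,\ (L/\rho+L^2)|w|^2\}\le(L^2+3L)|w|^2 .
$$

This bound extends to all $u$ and $q$ by approximation. Consequently $\mathcal P_{\mathrm S}(\alpha,u^w)\le\mathcal P_{\mathrm S}(\alpha,u)+\alpha(L^2+3L)|w|^2$. Since $\log\rho\le-|w|^2/2$, the equality follows.

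The limit as $\alpha\to\infty$ is immediate from the last bound of Lemma 6.2, which also gives $\alpha^{-1}\mathcal P_{\mathrm S}(\alpha,u)\to\mathbb Eu(g)$. If $\xi$ is not Gaussian, choose a bounded Lipschitz $u$ with $\mathbb Eu(\xi)>\mathbb Eu(g)$, and take $w=(t,0,0,\dots)$ with $t$ close to one. $\square$

**Ground states.** Montanari and Zhou [19] conjectured the optimal value of projection pursuit for Gaussian data, and [25] proves the scalar case. The next result covers data with i.i.d. coordinates.

**Corollary 1.3** (Scalar projection pursuit). *The limit $\mathcal G(\alpha,u^w)=\lim_{\beta\to\infty}\beta^{-1}\mathcal P_{\mathrm S}(\alpha,\beta u^w)$ exists. If $M/N\to\alpha\in(0,\infty)$, then*

$$
\frac1N\max_{|x|=1}\sum_{k\le M}u_k(\xi_k\cdot x)\longrightarrow\sup_{|w|<1}\mathcal G(\alpha,u^w)\qquad\text{in }L^1 .
$$

For uniformly bounded $u$, [25, Proposition 8.3] gives a variational formula for $\mathcal G(\alpha,u^w)$.

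*Proof.* A cap of radius $1/\beta$ on the unit sphere has measure at least $(3\beta)^{-N}$. Restrict the integral to such a cap around a maximizer and apply Lemma 6.1. For $\beta\ge2$, the normalized maximum is then within $C\beta^{-1}\log\beta$ in $L^1$ of $\beta^{-1}$ times the free energy with potential $\beta u$. The same estimate holds for Gaussian patterns and the potentials $u^w$. Thus the limit defining $\mathcal G$ exists uniformly in $w$. Apply Theorem 1.1 to $\beta u$, divide by $\beta$, and let $\beta\to\infty$. $\square$

## 1.2 Relation to earlier methods

Finite-size bounds are known for several Gaussian spin glasses. Aronow and Lopatto [3] obtained them for the Sherrington–Kirkpatrick model. Their method was developed for non-convex models in [5, 6, 8], and [8] gives the rate $N^{-1/4}$ for multi-species Ising models. That method works on a single branch of the cascade, as we do. It then applies the Brascamp–Lieb inequality, using convexity of the log partition function in the disorder. This convexity fails for a general potential, and [8] notes that the argument is unavailable for perceptrons.

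Our substitute is Proposition 2.4. We insert short Brownian levels into the cascade and maximize a penalized free energy over their exponents. Near a maximizer, both the spin overlap and the overlap of the vectors $(u_k')_k$ are almost deterministic functions of the ancestry.

Several ideas are borrowed. Obtaining concentration at a contact point is due to Mourrat [20]. Lemma 5.1 adapts Eldan's stochastic localization bound on covariances [12]. The upper bound is a Guerra interpolation [15] with an adaptively chosen field, related to those in [7, 8]. The lower bound uses the Aizenman–Sims–Starr scheme [1] and identifies the increments as in [25]. Section 6 retains the large coordinates and replaces the remaining columns by Gaussian ones, as [2] does for the Hopfield model.

# 2 Proof of the free energy formula for Gaussian patterns

Sections 2–5 prove the following statement. Its uniformity in the law of $u$ is needed in Section 6.

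**Theorem 2.1** (Gaussian patterns). *Let $\xi$ be Gaussian, $N\ge2$, and $\alpha=M/N\le\bar\alpha$. There is $C=C(L,\bar\alpha)$ such that $|\mathbb EF_{N,M}-\mathcal P_\kappa(\alpha,u)|$ is at most $CN^{-1/6}$ for $\kappa=\mathrm I$, and at most $CN^{-1/6}\log^2N$ for $\kappa=\mathrm S$.*

In these sections the patterns are written $g_k$, constants depend only on $(L,\bar\alpha)$, and $N$ is large. Subtracting $u(0)$ shifts both terms equally, so we assume $u(0)=0$. By mollification we also assume that each derivative of $u$ has a deterministic bound. Only the bound $L$ on $u'$ enters the constants, so the mollification can be removed at fixed $N$. We abbreviate $\Phi=\mathbb E\Phi_u$ and $\mathcal P=\mathcal P_\kappa(\alpha,u)$, and usually drop the subscript $\kappa$. Note that $|\Phi_u|\le C$ and $|\mathcal P|\le C$.

## 2.1 Cascades and interpolation

Fix exponents $0=m_0<m_1<\dots<m_J<m_{J+1}=1$. Let $(v_\eta)_{\eta\in\mathbb N^J}$ be the Ruelle cascade with parameters $m_1,\dots,m_J$. Attach independent marks to the non-root vertices, with a common law at each level. Let $H(x,\eta)$ be a function of a state $x$ and of the marks on the branch leading to $\eta$. For a finite measure $\mu$ on states, the *pressure* is

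$$
\Psi=\mathbb E\log\sum_\eta v_\eta\int e^{H(x,\eta)}\mu(dx).
$$

Brackets $\langle\cdot\rangle$ average over independent Gibbs samples $(x^i,\eta^i)$. We put $r_{ij}=m_\ell$ when the last common vertex of $\eta^i$ and $\eta^j$ has level $\ell$.

Along one branch, define

$$
X_J=\log\int e^H\,d\mu,\qquad X_{\ell-1}=m_\ell^{-1}\log\mathbb E_\ell\,e^{m_\ell X_\ell},\tag{3}
$$

where $\mathbb E_\ell$ integrates the mark of level $\ell$. These quantities are finite in all our applications. The *tilted law*, with expectation $\widetilde{\mathbb E}$, draws the marks successively with conditional densities $e^{m_\ell(X_\ell-X_{\ell-1})}$. It then draws $x$ with density $e^{H-X_J}$. We use three standard facts [24, Theorems 2.9, 2.10 and 4.4].

**(C1)** We have $\Psi=X_0$. In particular, for a sum of two Hamiltonians with separate states and independent marks, the pressures add and the tilted law factorizes.

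**(C2)** Under $\mathbb E\langle\cdot\rangle$, the event $r_{12}=m_\ell$ has probability $m_{\ell+1}-m_\ell$. Given this event, each replica has the tilted law. The two replicas share their marks through level $\ell$ and are conditionally independent afterwards.

We identify a function $b$ of $r_{12}$ with the step function equal to $b(m_\ell)$ on $[m_\ell,m_{\ell+1})$. Then $\bar b:=\mathbb E\langle b(r_{12})\rangle=\int_0^1b$.

**(C3)** If $f$ is a bounded function of the states and ancestries of replicas $1,\dots,i$, then

$$
i\,\mathbb E\langle f\,b(r_{1,i+1})\rangle=\bar b\,\mathbb E\langle f\rangle+\sum_{j=2}^i\mathbb E\langle f\,b(r_{1j})\rangle .
$$

This is the Ghirlanda–Guerra identity for the cascade. States are allowed in $f$ because the reweighted cascade is independent of the tilted marks.

For a nondecreasing step function $c$ with $c(0)=0$, let $Y^c(\eta)$ be a sum of independent centered Gaussian marks with variances $c(m_\ell)-c(m_{\ell-1})$. Its covariance is $c(r_{12})$. If $c_*\le1$, its *completion* is $\bar Y^c=Y^c+\sqrt{1-c_*}\,g$, where $g$ is a Gaussian coordinate of the state.

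Now consider

$$
H_t=\sum_{k\ge1}u_k(\chi_k)+\chi_0-\tfrac12\operatorname{Var}\chi_0+t\psi(x).
$$

The $\chi_k$ are independent centered Gaussian fields, independent of the potentials, whose covariance kernels $c_k$ are affine in $t$. For $k\ge1$ they are completed to variance one. Put

$$
\Delta_{ij}=\dot c_0(i,j)+\sum_{k\ge1}\dot c_k(i,j)\,u_k'(\chi_k^i)\,u_k'(\chi_k^j),
$$

where $i,j$ label replicas. Let $\psi$ and $f=f(x^1,x^2,r_{12})$ be bounded and independent of the completing coordinates. In Gaussian integration by parts, the completions and the term $-\frac12\operatorname{Var}\chi_0$ cancel all diagonal contributions. Hence

$$
\Psi'(t)=\mathbb E\langle\psi\rangle-\tfrac12\mathbb E\langle\Delta_{12}\rangle,\tag{4}
$$

$$
\frac d{dt}\mathbb E\langle f\rangle=\mathbb E\big\langle f\,(\Delta_{12}-2\Delta_{13}-2\Delta_{23}+3\Delta_{34}+\psi_1+\psi_2-2\psi_3)\big\rangle,\tag{5}
$$

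where $\psi_i=\psi(x^i)$.

**Lemma 2.2** (Cancellation). *Suppose that $\psi=\bar b\varphi$, where $b$ is a function of the ancestry and $\varphi$ is a bounded function of the state. If*

$$
\mathbb E\langle|\Delta_{12}-b(r_{12})(\varphi_1+\varphi_2)|\rangle\le\delta,
$$

*then $|\Psi'(t)|\le\delta/2$ and $|\frac d{dt}\mathbb E\langle f\rangle|\le8\delta\|f\|_\infty$.*

*Proof.* It suffices to show that (4) and (5) vanish when $\Delta_{ij}$ is replaced by $b_{ij}(\varphi_i+\varphi_j)$, where $b_{ij}=b(r_{ij})$. For (4), this is (C3) with $i=1$. For (5), the cases $i=2$ and $i=3$ give

$$
\mathbb E\langle f\varphi_1(b_{12}-2b_{13})\rangle=-\bar b\,\mathbb E\langle f\varphi_1\rangle,
$$

$$
\mathbb E\langle f\varphi_3(6b_{34}-2b_{13}-2b_{23})\rangle=2\bar b\,\mathbb E\langle f\varphi_3\rangle .
$$

The first identity has an analogue for $\varphi_2$. The second includes the term with $\varphi_4$, by symmetry. Together they cancel the terms containing $\psi$. $\square$

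We also need a fluctuation bound that does not assume Gaussian disorder.

**Lemma 2.3** (Fluctuations). *Let $Z=\int e^{\sum_{k\le M}\phi_k(x)}\mu(dx)$, where the $\phi_k$ are independent random functions with $\sup_x\mathbb Ee^{|\phi_k(x)|}\le B$. Then*

$$
\log\mathbb Ee^{\lambda(\log Z-\mathbb E\log Z)}\le C_BM\lambda^2\qquad(|\lambda|\le1/2).
$$

*Proof.* Let $U_k$ be the change in $\log Z$ caused by inserting $\phi_k$. Given the other functions, Jensen's inequality yields $\mathbb Ee^{|U_k|}\le B$. The $k$th martingale difference of $\log Z$ is $d_k=\mathbb E[U_k\mid\phi_{\le k}]-\mathbb E[U_k\mid\phi_{<k}]$, so $\mathbb E[e^{|d_k|}\mid\phi_{<k}]\le B^2$. Taylor's formula gives $\mathbb E[e^{\lambda d_k}\mid\phi_{<k}]\le1+C_B\lambda^2$. Iterate over $k$. $\square$

## 2.2 Probes and pinned systems

Set

$$
d=\lceil N^{1/6}\rceil,\qquad\varepsilon=\frac1d,\qquad s=\frac\varepsilon{d-1},\qquad\Lambda=1+(2\bar\alpha+1)L^2,\qquad D_n=\varepsilon+\frac1{\varepsilon^2\sqrt n}.
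$$

Then $D_N\le C\varepsilon$ and $\sum_{n\le N}D_n\le C\varepsilon N$. Call $[j\varepsilon,(j+1)\varepsilon)$ the $j$th *cell*. A *grid path* is a nondecreasing path that is constant on each cell and zero on cell $0$.

Our cascade has three levels for each $1\le j\le d-1$:

- a *grid level*, with exponent $j\varepsilon$;
- a *spin probe*, with exponent within $\varepsilon/8$ of $(j+\frac13)\varepsilon$;
- a *row probe*, with exponent within $\varepsilon/8$ of $(j+\frac23)\varepsilon$.

The vector $\mathbf m$ of probe exponents ranges over a closed box, whose center is denoted by $(\bar m_\ell)$. The mark at a probe is a Brownian path on $[0,s]$. It takes values in $\mathbb R^n$ for a spin probe and in $\mathbb R^M$ for a row probe. Let $z$ and $y$ be the sums of the endpoints of the spin probes and of the row probes along a branch. Each of their coordinates has variance $\varepsilon$. The potentials and patterns are marks of the first level, whose exponent is $\varepsilon$.

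A *system of size $n$* has $M\le(2\bar\alpha+1)n$ rows, a state containing a vector $\sigma\in\mathbb R^n$ with $|\sigma|^2=n$, and the Hamiltonian

$$
H=\sum_{k\le M}u_k(\chi_k)+z\cdot\sigma-\frac{n\varepsilon}2+H^\circ,\qquad\chi_k=\sqrt{1-\varepsilon}\,h_k+y_k .
$$

Here $h_k$ and $H^\circ$ depend only on the state and on the marks of grid levels. The *standard system* $(n,M)$ has $h_k=g_k\cdot\sigma/\sqrt n$, $H^\circ=0$, and $\mu=\mu_n^\kappa$. Its pressure $\Psi_n(M;\mathbf m)$ satisfies

$$
|\Psi_n(M+1;\mathbf m)-\Psi_n(M;\mathbf m)|\le C,\qquad|\Psi_n(M;\mathbf m)-\mathbb E\log Z_{n,M}|\le C\varepsilon n.\tag{6}
$$

The first bound is Jensen's inequality, since a new input is standard Gaussian at each fixed $(\sigma,\eta)$. For the second, (4) removes the probes and the factor $\sqrt{1-\varepsilon}$ at cost $C\varepsilon n$. By (C1), what remains is $\varepsilon^{-1}\log\mathbb EZ_{n,M}^\varepsilon$, to which Lemma 2.3 applies.

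For any system, define

$$
R_{12}=\mathbf 1_{\{r_{12}>0\}}\frac{\sigma^1\cdot\sigma^2}n,\qquad
Q_{12}=\mathbf 1_{\{r_{12}>0\}}\frac1n\sum_{k\le M}u_k'(\chi_k^1)u_k'(\chi_k^2).
$$

Its *overlap paths* $q$ and $p$ are the conditional means of $R_{12}$ and $Q_{12}$, given the cell containing $r_{12}$. By (C2), the conditional means given $r_{12}>0$ are second moments of a martingale. Hence $q$ and $p$ are grid paths, with $q\le1$ and $p\le\Lambda$.

Introduce the penalty

$$
\Pi(\mathbf m)=\frac{4\Lambda s}\varepsilon\sum_{\text{probes }\ell}(m_\ell-\bar m_\ell)^2\in[0,\Lambda\varepsilon].
$$

Call $\mathbf m$ *central* if $0\le m_\ell-\bar m_\ell\le\varepsilon/16$ at every probe. A system of size $n$ with pressure $\Psi(\cdot)$ is *pinned* at a central $\mathbf m$, with constant $B$, if

$$
\Psi(\mathbf m')-n\Pi(\mathbf m')\le\Psi(\mathbf m)-n\Pi(\mathbf m)+B/\varepsilon\qquad\text{for all }\mathbf m'\text{ in the box}.\tag{7}
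$$

The constant $B$ will always depend only on $(L,\bar\alpha)$, so we omit it. A system remains pinned if its pressure is changed by $O(1/\varepsilon)$, uniformly over the box.

**Proposition 2.4** (Synchronization).

*(a) Let $\Psi$ be a convex combination of pressures of systems of size $n$. Every maximizer of $\Psi-n\Pi$ is central.*

*(b) Suppose that two systems of size $n$, possibly equal, are pinned at the same $\mathbf m$. Let $q,p$ be the overlap paths of the first. Then, in the second,*

$$
\mathbb E\big\langle|R_{12}-q(r_{12})|+|Q_{12}-p(r_{12})|\big\rangle\le CD_n .
$$

*In particular, the overlap paths of the two systems are within $CD_n$ in $L^1$.*

## 2.3 Scalar identities and cavity increments

For a grid path $a$, let $n\mathcal S_n(a)$ be the pressure of $Y^a\cdot\sigma-na_*/2$ under $\mu_n^\kappa$. Here $Y^a$ has $n$ independent coordinates. For the sphere, we also use the interval

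$$
I_a=\Big[1+a_*-\int_0^1a,\ \ 1+a_*\Big].
$$

For $\beta\in I_a$, put $\pi_\beta(t)=\beta-\int_t^{a_*}\gamma_a$, which is at least one, and

$$
K_a(\beta)=-\frac{\log\beta}2+\frac12\int_0^{a_*}\frac{dt}{\pi_\beta},\qquad
q_{a,\beta}(r)=\int_0^{a(r)}\frac{dt}{\pi_\beta^2},\qquad
\mathcal V_a(\beta)=\frac1\beta+\int_0^{a_*}\frac{dt}{\pi_\beta^2}.
$$

The following facts are [25, (32), Proposition 2.2, Lemma 4.1, and (73)]. They rest on the concavity theorem of Chen, Issa, and Mourrat [10] for Ising spins, and on Talagrand's computation [28] for the sphere.

**Proposition 2.5** (Scalar identities, quoted). *The map $\Phi_u$ is $L^2/2$-Lipschitz for the $L^1$ distance on $\mathcal Q$. For either prior, there is a functional $\mathcal S$ on bounded nonnegative nondecreasing paths with*

$$
\mathcal A(q)=\sup_a\big\{\mathcal S(a)+\tfrac12\langle a,q\rangle\big\}.
$$

*For each grid path $a$, we have $\mathcal S_n(a)\to\mathcal S(a)$, and there is $\hat q_a\in\mathcal Q$ with*

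$$
\mathcal A(\hat q_a)=\mathcal S(a)+\tfrac12\langle a,\hat q_a\rangle.\tag{8}
$$

*For Ising spins, $\mathcal S_n=\mathcal S$. The value $\hat q_a(r)$ is the correlation of two replicas of one spin in the field $Y^a$, given $r_{12}=r$.*

*For the sphere, $\mathcal S(a)=\min_{\beta\in I_a}\{K_a(\beta)+\frac12(\beta-1-a_*)\}$. The minimizer $\bar\beta$ satisfies $\mathcal V_a(\bar\beta)=1$, and $\hat q_a=q_{a,\bar\beta}$.*

We will use the finite-volume inequality

$$
\mathcal S_n(a)\le\mathcal S(a).\tag{9}
$$

To see it for the sphere, write $\mu^{\mathrm S}_{jn}$ as an average of rotations of $(\mu_n^{\mathrm S})^{\otimes j}$. Jensen's inequality, rotation invariance of $Y^a$, and (C1) give $\mathcal S_{jn}(a)\ge\mathcal S_n(a)$. Then let $j\to\infty$.

Put $T=1$ for Ising spins and $T=(100\Lambda\log N)^{1/2}$ for the sphere. In the next two propositions, $\sqrt N\le n\le N$. The standard system $(n,M)$ is assumed to be pinned at $\mathbf m$, with overlap paths $q,p$.

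**Proposition 2.6** (Inserting a row). *We have $|\Psi_n(M+1;\mathbf m)-\Psi_n(M;\mathbf m)-\Phi(q)|\le CD_n$.*

**Proposition 2.7** (Inserting a spin). *We have $\|q-\hat q_p\|_{L^1}\le CT^4D_n$ and*

$$
\Psi_{n+1}(M;\mathbf m)-\Psi_n(M;\mathbf m)\ge\mathcal A(\hat q_p)-CT^4D_n .
$$

## 2.4 Proof of the theorem

*Proof of Theorem 2.1. Lower bound.* Extend $\Psi_n(\cdot\,;\mathbf m)$ to real row counts by linear interpolation, and set

$$
E_n=\max_{\mathbf m}\{\Psi_n(\alpha n;\mathbf m)-n\Pi(\mathbf m)\}.
$$

Fix $\sqrt N\le n<N$ and a maximizer $\mathbf m$. By Proposition 2.4(a) and (6), every standard system $(n,M')$ with $\lfloor\alpha n\rfloor\le M'\le\lceil\alpha(n+1)\rceil$ is pinned at $\mathbf m$. Their spin overlap paths are all within $CD_n$ of one path $q$. Proposition 2.6 gives

$$
\Psi_n(\alpha(n+1);\mathbf m)-\Psi_n(\alpha n;\mathbf m)\ge\alpha\Phi(q)-CD_n .
$$

By the definition of $\mathcal P$, we have $\mathcal A(\hat q_p)\ge\mathcal P-\alpha\Phi(\hat q_p)$. Apply Proposition 2.7 at the integers adjacent to $\alpha(n+1)$. This gives

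$$
\Psi_{n+1}(\alpha(n+1);\mathbf m)-\Psi_n(\alpha(n+1);\mathbf m)\ge\mathcal P-\alpha\Phi(q)-CT^4D_n .
$$

Since $\mathbf m$ is a competitor for $E_{n+1}$ and $\Pi\le\Lambda\varepsilon$, we conclude that

$$
E_{n+1}-E_n\ge\mathcal P-CT^4D_n .
$$

Sum from $n_0=\lceil\sqrt N\rceil$ to $N-1$. By (6), $E_{n_0}\ge-C\sqrt N$ and $E_N\le\mathbb E\log Z_{N,M}+C\varepsilon N$. Therefore $\mathbb EF_{N,M}\ge\mathcal P-CT^4\varepsilon$.

*Upper bound.* Fix a grid path $q^0\le1$. For $t\in[0,1]$ and a grid path $a$, let $\Psi(t,a,\mathbf m)$ be the pressure of the system of size $N$ with

$$
h_k=\sqrt t\,\frac{g_k\cdot\sigma}{\sqrt N}+\sqrt{1-t}\,\bar Y_k^{q^0},\qquad H^\circ=Y^a\cdot\sigma-\frac{Na_*}2 .
$$

Define

$$
G(t)=\max_{a_*\le(1-t)\Lambda,\ \mathbf m}\Big\{\Psi(t,a,\mathbf m)+\frac N2\langle a,q^0\rangle-N\Pi(\mathbf m)\Big\}.
$$

This is the maximum of a continuous function over a continuously varying compact set, so $G$ is continuous.

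Fix $t>0$ and a maximizer $(a,\mathbf m)$. The corresponding system is pinned at $\mathbf m$. Let $p$ be its overlap path for $Q_{12}$. For $0<\delta\le t$, the pair $(a+(1-\varepsilon)\delta p,\mathbf m)$ is a competitor for $G(t-\delta)$. By (4), the right derivative of its value at $\delta=0$ is

$$
\frac{(1-\varepsilon)N}2\,\mathbb E\big\langle(R_{12}-q^0(r_{12}))(Q_{12}-p(r_{12}))\big\rangle .
$$

Proposition 2.4(b) bounds this below by $-CND_N$. Thus

$$
\liminf_{\delta\downarrow0}\frac{G(t-\delta)-G(t)}\delta\ge-C\varepsilon N\qquad\text{for every }t\in(0,1],
$$

and continuity gives $G(1)\le G(0)+C\varepsilon N$.

By (6), $G(1)\ge\mathbb E\log Z_{N,M}-C\varepsilon N$. At $t=0$ the spins and the rows decouple. The spins contribute $N\mathcal S_N(a)+O(\varepsilon N)$, by (4). Each row contributes $\Phi(q^0)+O(\varepsilon)$, by (10) below. Using (9), we obtain

$$
\mathbb EF_{N,M}\le\mathcal A(q^0)+\alpha\Phi(q^0)+C\varepsilon .
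$$

Finally, given $q\in\mathcal Q$, take $q^0=q(j\varepsilon)$ on cell $j\ge1$. Then $q^0\le q$, so $\mathcal A(q^0)\le\mathcal A(q)$. Also $\|q-q^0\|_{L^1}\le\varepsilon$. Hence $\mathbb EF_{N,M}\le\mathcal P+C\varepsilon$. $\square$

**Organization.** Sections 3 and 4 derive Propositions 2.6 and 2.7 from Proposition 2.4, which is proved in Section 5. Section 6 deduces Theorem 1.1 from Theorem 2.1.

# 3 Cavity in $M$

We first evaluate a decoupled row. Let $q\le1$ be a grid path. The input $\sqrt{1-\varepsilon}\,\bar Y^q+y_k$ is a completed field. Its covariance path $c$ vanishes on cell $0$ and satisfies $\|c-q\|_\infty\le\varepsilon$. For a fixed potential, (3) is the Cole–Hopf solution of (2) and returns $\Phi_u(c)$. The potential is itself a mark with exponent $\varepsilon$. The pressure of the row is therefore

$$
\varepsilon^{-1}\log\mathbb Ee^{\varepsilon\Phi_u(c)}=\Phi(c)+O(\varepsilon)=\Phi(q)+O(\varepsilon),\tag{10}
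$$

uniformly in the probe exponents.

*Proof of Proposition 2.6.* Add to the standard system $(n,M)$ a row with

$$
h_{M+1}=\sqrt t\,\frac{g_{M+1}\cdot\sigma}{\sqrt n}+\sqrt{1-t}\,\bar Y^q .
$$

At $t=1$ this is the standard system $(n,M+1)$. At $t=0$ its pressure is $\Psi_n(M;\cdot)+\Phi(q)+O(\varepsilon)$, by (C1) and (10). Along the interpolation,

$$
|\Delta_{12}|\le L^2|R_{12}-q(r_{12})|\le2L^2 .
$$

By (4), the pressure stays within $C$ of $\Psi_n(M;\cdot)$, uniformly over the box. Every interpolating system is therefore pinned at $\mathbf m$. Proposition 2.4(b) now gives $\mathbb E\langle|\Delta_{12}|\rangle\le CD_n$ at $\mathbf m$, for all $t$. Integrate (4). $\square$

# 4 Cavity in $N$

One interpolation handles both priors. It compares the last coordinate with a single spin in a Gaussian field, and it controls the pressure and the correlations together.

*Proof of Proposition 2.7. Separating the last coordinate.* Write a configuration of size $n+1$ as

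$$
\sigma^+=\Big(\sqrt{\frac{n+1-\tau^2}n}\,\sigma,\ \tau\Big).
$$

Under $\mu^\kappa_{n+1}$, the variables $\sigma$ and $\tau$ are independent, and $\sigma$ has law $\mu_n^\kappa$. Let $R^+_{12}$ be the overlap of $\sigma^+$, and let $\tau_i$ be the last coordinate of replica $i$. If $|\tau_1|,|\tau_2|\le T$, then

$$
(n+1)(R_{12}^+-R_{12})=\mathbf 1_{\{r_{12}>0\}}\tau_1\tau_2-\tfrac12R_{12}(\tau_1^2+\tau_2^2)+O(T^4/n).\tag{11}
$$

Since $n\ge\sqrt N$, we have $T^6/n\le C\varepsilon$.

Let $\vartheta$ be any function of the ancestry with $|\vartheta|\le1$ and $\vartheta(0)=0$. In the standard system $(n+1,M)$, symmetry among the coordinates gives

$$
\mathbb E\langle\tau_1\tau_2\vartheta(r_{12})\rangle=\mathbb E\langle R^+_{12}\vartheta(r_{12})\rangle,\qquad\mathbb E\langle\tau^2\rangle=1.\tag{12}
$$

We make two changes to this system. First, restrict it to $|\tau|\le T$. This can only lower the pressure, and it has no effect for Ising spins. On the sphere, rotation invariance makes the averaged law of $\sigma^+$ uniform. Hence $\mathbb E\langle\mathbf 1_{\{|\tau|>T\}}\rangle\le N^{-4}$ and $\mathbb E\langle\tau^4\rangle\le3$. By Cauchy–Schwarz, the averages in (12) change by $O(1/N)$.

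Second, replace the spin probe acting on $\sigma^+$ by the term $z\cdot\sigma-n\varepsilon/2$. By (11), the covariance changes by $O(\varepsilon T^2)$. By (4) and (5), the pressure changes by $O(\varepsilon T^2)$, and the averages in (12) change by $O(\varepsilon T^4)$.

*Interpolation.* Consider the systems of size $n$ with state $(\sigma,\tau)$, restricted to $|\tau|\le T$, given by

$$
h_k=\sqrt t\,\frac{g_k^+\cdot\sigma^+}{\sqrt{n+1}}+\sqrt{1-t}\,\frac{g_k\cdot\sigma}{\sqrt n},\qquad
H^\circ=\sqrt{1-t}\,Y^p\tau-\frac{1-t}2\big(p_*-\langle p,q\rangle\big)\tau^2 .
$$

The patterns $g_k^+$ and $g_k$ are independent. At $t=1$ we recover the system just constructed. At $t=0$ we have the standard system $(n,M)$ together with an independent scalar spin $\tau$.

In the notation of (4), $\psi=-\langle p,q\rangle\tau^2/2$ and

$$
\Delta_{12}=(1-\varepsilon)n(R^+_{12}-R_{12})Q_{12}-p(r_{12})\tau_1\tau_2 .
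$$

Both are $O(T^2)$, and $T^2\le C/\varepsilon$. The pressure of the scalar spin does not depend on the probe exponents. Hence every interpolating system is pinned at $\mathbf m$. By (11) and Proposition 2.4(b),

$$
\mathbb E\Big\langle\Big|\Delta_{12}+p(r_{12})q(r_{12})\frac{\tau_1^2+\tau_2^2}2\Big|\Big\rangle\le CT^2D_n .
$$

Apply Lemma 2.2 with $b=pq$ and $\varphi=-\tau^2/2$, to the observables $\tau_1\tau_2\vartheta(r_{12})$ and $\tau_1^2$. At $t=1$, (11) and Proposition 2.4(b) also give $\mathbb E\langle R_{12}^+\vartheta(r_{12})\rangle=\langle q,\vartheta\rangle+O(D_n)$. Write $\Psi_{\mathrm{sc}}$ and $\langle\cdot\rangle_{\mathrm{sc}}$ for the pressure and Gibbs average of the scalar spin. Using (12), we arrive at

$$
\Psi_{n+1}(M;\mathbf m)-\Psi_n(M;\mathbf m)\ge\Psi_{\mathrm{sc}}-CT^2D_n,\tag{13}
$$

$$
\big|\mathbb E\langle\tau_1\tau_2\vartheta(r_{12})\rangle_{\mathrm{sc}}-\langle q,\vartheta\rangle\big|+\big|\mathbb E\langle\tau^2\rangle_{\mathrm{sc}}-1\big|\le CT^4D_n.\tag{14}
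$$

In view of (8) and (13), it remains to prove

$$
\Psi_{\mathrm{sc}}\ge\mathcal S(p)+\tfrac12\langle p,q\rangle-C\varepsilon,\qquad\|q-\hat q_p\|_{L^1}\le CT^4D_n.\tag{15}
$$

*Ising spins.* Since $\tau^2=1$, we have $\Psi_{\mathrm{sc}}=\mathcal S(p)+\frac12\langle p,q\rangle$. The scalar correlation is $\hat q_p$, which vanishes on cell $0$ by spin-flip symmetry. Take $\vartheta=\operatorname{sign}(q-\hat q_p)$ in (14).

*Spherical spins.* On $[-T,T]$, the density of $\tau$ is the standard Gaussian density times $1+O(T^4/n)$. Up to errors $O(\varepsilon)$ in (13) and (14), the scalar weight is therefore

$$
\mathbf 1_{\{|\tau|\le T\}}\,e^{Y^p\tau-\beta\tau^2/2}\frac{d\tau}{\sqrt{2\pi}},\qquad\beta=1+p_*-\langle p,q\rangle .
$$

Because $0\le q\le1$, we have $\beta\in I_p$.

Omit the cutoff for the moment. The integral over $\tau$ gives the terminal function $x^2/(2\beta)-\frac12\log\beta$. The corresponding solution of (2), with $\gamma=\gamma_p$, is

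$$
f(t,x)=\frac{x^2}{2\pi_\beta(t)}-\frac{\log\beta}2+\frac12\int_t^{p_*}\frac{dt'}{\pi_\beta(t')} .
$$

The pressure is thus $K_p(\beta)$. Under the tilted law, the conditional mean $f_x$ of $\tau$ is the Gaussian martingale $\int_0^tdW/\pi_\beta$. Call its final value $\bar\tau$; it has variance at most $\Lambda$. Given all the marks, $\tau$ has law $\mathcal N(\bar\tau,1/\beta)$. By (C2), the two-replica correlation is $q_{p,\beta}$. The averaged law of $\tau$ is $\mathcal N(0,\mathcal V_p(\beta))$, and $\mathcal V_p(\beta)\le2\Lambda$.

As before, restoring the cutoff changes the averages in (14) by $O(1/N)$. By Jensen's inequality, it lowers the pressure by at most

$$
\widetilde{\mathbb E}\big[-\log\mathbb P(|\bar\tau+g/\sqrt\beta|\le T\mid\bar\tau)\big].
$$

The integrand is at most $Ce^{-T^2/8}$ when $|\bar\tau|\le T/2$, and it is always at most $C(1+\bar\tau^2)$. The loss is therefore $O(1/N)$. Since $\beta-1-p_*=-\langle p,q\rangle$, Proposition 2.5 gives $K_p(\beta)\ge\mathcal S(p)+\frac12\langle p,q\rangle$. This proves the first part of (15).

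Now (14) with $\vartheta=\operatorname{sign}(q-q_{p,\beta})$ gives

$$
\|q-q_{p,\beta}\|_{L^1}+|\mathcal V_p(\beta)-1|\le CT^4D_n .
$$

On $I_p$ we have $\mathcal V_p'\le-(1+\Lambda)^{-2}$ and $|\partial_\beta q_{p,\beta}|\le2\Lambda$. The first bound gives $|\beta-\bar\beta|\le CT^4D_n$. The second then completes (15). $\square$

# 5 Perturbation and synchronization

Fix a system of size $n$ and one kind of probe, spin or row. The Hamiltonian depends on probes of this kind only through the sum $z$ or $y$. Let $V$ be its gradient with respect to that sum:

$$
V=\sigma\qquad\text{or}\qquad V=(u_k'(\chi_k))_{k\le M}.
$$

In both cases $|V|^2\le\Lambda n$. On $\{r_{12}>0\}$, the overlap to be controlled is $V^1\cdot V^2/n$.

## 5.1 Localization along a probe

Consider the probe of this kind in cell $j$. Let $\ell$ be its level, $m\ge j\varepsilon$ its exponent, and $(B_t)_{t\le s}$ its mark. Let $\mathcal F_t$ be generated by the earlier marks and by $B$ up to time $t$. Given the earlier marks, write $X_\ell=f(s,B_s)$ and set

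$$
f(t,x)=m^{-1}\log\mathbb E\,e^{mf(s,x+B_s-B_t)}.
$$

The spatial derivatives of $f$ are bounded. Differentiating (3) shows that

$$
V_t:=\widetilde{\mathbb E}[V\mid\mathcal F_t]=\nabla f(t,B_t).
$$

By Girsanov's theorem, $W_t=B_t-m\int_0^tV_{t'}\,dt'$ is a Brownian motion under the tilted law. Itô's formula gives

$$
dV_t=\nabla^2f\,dW_t,\qquad
\Gamma_j:=X_\ell-X_{\ell-1}=\int_0^sV_t\cdot dW_t+\frac m2\int_0^s|V_t|^2\,dt.\tag{16}
$$

*Proof of Proposition 2.4(a).* By (3) and (16),

$$
\partial_{m_\ell}\Psi=m^{-1}\widetilde{\mathbb E}\Gamma_j\in[0,\Lambda ns/2].
$$

These bounds persist under convex combinations. On the other hand, $n\,\partial_{m_\ell}\Pi=8\Lambda ns(m_\ell-\bar m_\ell)/\varepsilon$. The derivative of $\Psi-n\Pi$ is therefore positive when $m_\ell<\bar m_\ell$, and negative when $m_\ell>\bar m_\ell+\varepsilon/16$. $\square$

Let $\mathsf C_t$ be the covariance matrix of $V$ given $\mathcal F_t$, under the tilted law. Define

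$$
\delta_j=\frac1n\widetilde{\mathbb E}\big(|V_s|^2-|V_0|^2\big),\qquad
e_j(t)=\Big(\frac1n\widetilde{\mathbb E}\|\mathsf C_t\|_{\mathrm{op}}\Big)^{1/2},\qquad
\bar e_j=\frac1s\int_0^se_j(t)\,dt .
$$

The processes $V_t$ for different $j$ are disjoint pieces of one martingale, so $\sum_j\delta_j\le\Lambda$.

Suppose that $|U|^2\le4\Lambda n$, and that $U$ is conditionally independent of $V$ given $\mathcal F_t$. Then Cauchy–Schwarz gives

$$
\widetilde{\mathbb E}|U\cdot(V-V_t)|\le Cn\,e_j(t).\tag{17}
$$

**Lemma 5.1** (Small conditional covariance). *We have $\varepsilon\sum_j\bar e_j\le CD_n$.*

*Proof.* Differentiating one step of (3) twice gives the tilted mean of the next Hessian, plus the exponent times the tilted covariance of the next gradient. Iterate this from time $t$ down to the state, where the exponent is one. We obtain

$$
\nabla^2f(t,B_t)=\widetilde{\mathbb E}[\nabla^2H\mid\mathcal F_t]+\mathsf K_t .
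$$

Here $\mathsf K_t$ is the sum of the conditional covariances of the later martingale increments of $V$, each weighted by an exponent in $[m,1]$. Hence $m\mathsf C_t\preceq\mathsf K_t\preceq\mathsf C_t$.

For spin probes, $\nabla^2H=0$. For row probes, $\nabla^2H$ is diagonal, and the diagonal entries of $\mathsf K_t$ lie in $[0,L^2]$. In both cases,

$$
m^2\|\mathsf C_t\|_{\mathrm{op}}^2\le\|\mathsf K_t\|_{\mathrm{HS}}^2\le\|\nabla^2f\|_{\mathrm{HS}}^2+Cn .
$$

No bound on $u''$ is used here. By (16), $\int_0^s\widetilde{\mathbb E}\|\nabla^2f\|_{\mathrm{HS}}^2\,dt=n\delta_j$. Jensen's inequality now gives

$$
\bar e_j\le(j\varepsilon)^{-1/2}n^{-1/4}(\delta_j/s+C)^{1/4}.
$$

By Hölder's inequality and $s\ge\varepsilon^2$,

$$
\varepsilon\sum_j\bar e_j\le n^{-1/4}\Big(\varepsilon\sum_j(j\varepsilon)^{-2/3}\Big)^{3/4}\Big(\varepsilon\sum_j(\delta_j/s+C)\Big)^{1/4}\le C(n\varepsilon)^{-1/4}.
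$$

Finally, $D_n\ge2\varepsilon^{-1/2}n^{-1/4}\ge(n\varepsilon)^{-1/4}$. $\square$

## 5.2 Concentration at a pinned exponent

Assume from now on that the system is pinned at $\mathbf m$. For the probe in cell $j$, put

$$
\lambda_j=\frac2s\,\partial_{m_\ell}\Pi(\mathbf m)=\frac{16\Lambda}\varepsilon(m_\ell-\bar m_\ell)\in[0,\Lambda].
$$

This number depends on $\mathbf m$ but not on the system. That is what allows two systems to be compared.

**Lemma 5.2** (Concentration along a probe). *We have*

$$
\frac1s\int_0^s\widetilde{\mathbb E}\Big|\frac{|V_t|^2}n-\lambda_j\Big|\,dt\le C(D_n+\bar e_j+\delta_j).
$$

*Proof.* Put $\zeta=1/(\varepsilon\sqrt n)$. We may assume $\zeta\le\varepsilon/32$, since otherwise $D_n\ge1/32$ and the claim is trivial. Let $\mathbf m'$ be obtained by replacing $m$ with $m'=m^2/(m\mp\zeta)$. Then $\mathbf m'$ lies in the box, and

$$
1-\frac m{m'}=\pm\frac\zeta m,\qquad m'-m=\pm\zeta+O(\zeta^2/\varepsilon).
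$$

Let $X_i'$ be the recursion for $\mathbf m'$, and let $\widetilde{\mathbb E}_i$ be the original tilted transition at level $i$. Directly from (3),

$$
X'_{\ell-1}-X_{\ell-1}=\frac1{m'}\log\widetilde{\mathbb E}_\ell\,e^{\pm m'\zeta\Gamma_j/m},
$$

$$
X'_{i-1}-X_{i-1}=\frac1{m_i}\log\widetilde{\mathbb E}_i\,e^{m_i(X'_i-X_i)}\qquad(1\le i<\ell).
$$

All these exponents are at least $\varepsilon$. By monotonicity of $L^p$ norms, replacing each of them by $\varepsilon$ can only decrease the right-hand sides. Hence

$$
\Psi(\mathbf m')-\Psi(\mathbf m)\ge\frac1\varepsilon\log\widetilde{\mathbb E}\,e^{\pm\varepsilon\zeta\Gamma_j/m}.
$$

In the other direction, (7) and the definition of $\Pi$ give

$$
\Psi(\mathbf m')-\Psi(\mathbf m)\le\frac B\varepsilon\pm\frac{ns\lambda_j\zeta}2+\frac{Cns\zeta^2}\varepsilon .
$$

Note that $ns\zeta^2\le2$. With $A=2\Gamma_j/(mns)-\lambda_j$, the two bounds yield $\widetilde{\mathbb E}e^{\pm\varepsilon\zeta nsA/2}\le C$. Since $\varepsilon\zeta ns\ge\varepsilon^2\sqrt n$, it follows that $\widetilde{\mathbb E}|A|\le CD_n$.

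The stochastic integral in (16) contributes at most $C/(m\sqrt{ns})\le CD_n$ to $A$ in $L^1$. Therefore

$$
\widetilde{\mathbb E}\Big|\frac1{ns}\int_0^s|V_t|^2\,dt-\lambda_j\Big|\le CD_n .
$$

It remains to compare $|V_t|^2$ with its time average. For $t<t'$,

$$
|V_{t'}|^2-|V_t|^2=2V_t\cdot(V_{t'}-V_t)+|V_{t'}-V_t|^2 .
$$

By conditional Jensen and (17), the $L^1$ norm of this difference is at most $Cn\,e_j(t)+n\delta_j$. Average over the two times. $\square$

## 5.3 Two replicas

*Proof of Proposition 2.4(b).* Condition on a value of $r_{12}$ in cell $j$, where $2\le j\le d-2$. Choose a time $t$ in the probe of cell $j-1$ and a time $t'$ in the probe of cell $j+1$. By (C2), the replicas have the same conditional mean $U$ at time $t$. Let $U^1,U^2$ be their conditional means at time $t'$. Then

$$
\begin{aligned}
V^1\cdot V^2-|U|^2={}&U\cdot(V^1-U)+U\cdot(V^2-U)\\
&+(V^1-U^1)\cdot(V^2-U)+(U^1-U)\cdot(V^2-U^2)\\
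&+(U^1-U)\cdot(U^2-U).
\end{aligned}
$$

By (17), the first line has $L^1$ norm at most $Cn\,e_{j-1}(t)$. Given its own history up to time $t'$, each replica is independent of the other. So (17) bounds the second line by $Cn\,e_{j+1}(t')$.

The last line has $L^1$ norm at most $\widetilde{\mathbb E}|U^1-U|^2\le n\delta_j'$. Here $n\delta_j'$ is the increase in the second moment of the martingale, from the start of probe $j-1$ to the end of probe $j+1$. We have $\sum_j\delta_j'\le3\Lambda$.

Average over $t$ and $t'$, and apply Lemma 5.2 to $|U|^2$. The conditional mean of $|V^1\cdot V^2/n-\lambda_{j-1}|$ is then at most

$$
C\big(D_n+\bar e_{j-1}+\bar e_{j+1}+\delta_{j-1}+\delta_j'\big).
$$

Define $\lambda(r)=\lambda_{j-1}$ on cell $j$ for $2\le j\le d-2$, and $\lambda(r)=0$ elsewhere. Each cell has probability $\varepsilon$, and the omitted cells contribute $O(\varepsilon)$. Lemma 5.1 gives

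$$
\mathbb E\Big\langle\Big|\mathbf 1_{\{r_{12}>0\}}\frac{V^1\cdot V^2}n-\lambda(r_{12})\Big|\Big\rangle\le CD_n .
$$

This holds with the same function $\lambda$ in both systems. In the first, Jensen's inequality shows that the relevant overlap path is within $CD_n$ of $\lambda$ in $L^1$. The triangle inequality in the second system completes the proof. $\square$

# 6 Non-Gaussian patterns

## 6.1 Uniform bounds and replacement of entries

Write $\|\xi\|_{2\to1}=\sup_{|x|\le1}\sum_{k\le M}|\xi_k\cdot x|$.

**Lemma 6.1** (Uniform bounds). *Suppose that the pattern entries are i.i.d. and centered, with variance $b^2$. Then*

$$
\mathbb E\sup_{|x|\le1}\sum_{k\le M}\big\{u_k(\xi_k\cdot x)-\mathbb Eu_k(\xi_k\cdot x)\big\}\le2Lb\sqrt{MN},
$$

*and $\mathbb E\|\xi\|_{2\to1}\le b(M+2\sqrt{MN})$.*

*Proof.* We may assume $u(0)=0$. Let $\epsilon_k$ be independent random signs. Symmetrization and the contraction principle [17, Theorem 4.12 and its proof] bound the first expectation by $2L\,\mathbb E|\sum_k\epsilon_k\xi_k|\le2Lb\sqrt{MN}$. For the second bound, take $u(x)=|x|$. $\square$

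**Lemma 6.2** (Stability of the Gaussian value). *Let $v,\tilde v$ be jointly defined random $L$-Lipschitz potentials, integrable at zero. For $\rho,\rho'\in[0,1]$,*

$$
|\mathcal P_\kappa(\alpha,v)-\mathcal P_\kappa(\alpha,\tilde v)|\le\alpha\,\mathbb E\|v-\tilde v\|_\infty,
$$

$$
|\mathcal P_\kappa(\alpha,v(\rho\,\cdot))-\mathcal P_\kappa(\alpha,v(\rho'\,\cdot))|\le L(\alpha+2\sqrt\alpha)|\rho-\rho'|,
$$

$$
0\le\mathcal P_\kappa(\alpha,v)-\alpha\,\mathbb Ev(g)\le2L\sqrt\alpha .
$$

*Proof.* Each bound holds for the expected free energy with Gaussian patterns and $\alpha=M/N$. The first is immediate. The other two follow from Lemma 6.1 and Jensen's inequality. The value $\mathcal P_\kappa$ is Lipschitz in $\alpha$, because $\mathbb E\Phi_v$ is bounded on $\mathcal Q$. Theorem 2.1 therefore passes the bounds to the limit. $\square$

The next lemma is Lindeberg's argument, in the form used in [9].

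**Lemma 6.3** (Replacement). *Suppose that $\mathbb E|\xi|^3<\infty$. Let $\phi_1,\dots,\phi_M$ be deterministic $L$-Lipschitz functions. Let $\mu$ be a nonzero finite measure on $\{x\in\mathbb R^n:\|x\|_\infty\le h\}$, where $n\le N$ and $h\le N^{-1/3}$. Replacing the pattern entries by standard Gaussians changes*

$$
\mathbb E\log\int e^{\sum_k\phi_k(\xi_k\cdot x)}\mu(dx)
$$

*by at most $CMN^{1/3}h$, where $C$ depends only on $L$ and $\mathbb E|\xi|^3$.*

*Proof.* Mollify the $\phi_k$ at scale $\delta=N^{1/3}h\le1$. This costs $CM\delta$. The third derivative of the logarithm in any one entry is then at most $Ch^3/\delta^2$. The first two moments of $\xi$ and $g$ agree. Replacing the entries one at a time therefore costs at most $CMNh^3/\delta^2=CM\delta$. $\square$

## 6.2 Localization on the sphere

In this subsection $\xi$ is sub-Gaussian, $u(0)=0$, $\alpha=M/N$, and $N$ is large. Constants may depend on the sub-Gaussian constant of $\xi$. Put

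$$
K=\lceil N^{5/6}\rceil,\qquad P(w)=\mathcal P_{\mathrm S}(\alpha,u^w).
$$

By Lemma 6.2, $P$ is bounded and Lipschitz in the pair $(w,\rho_w)$.

For $S\subset\{1,\dots,N\}$ with $|S|=K$, write a unit vector as $(w,\rho_wx)$. Here $w\in\mathbb R^S$, and $x$ is a unit vector in $\mathbb R^{S^c}$. Under the uniform measure, $x$ is uniform and independent of $w$. The density of $w$ on the unit ball is

$$
c_{N,K}\,\rho_w^{N-K-2},\qquad c_{N,K}=\frac{\Gamma(N/2)}{\pi^{K/2}\Gamma((N-K)/2)}=e^{O(K\log N)}.
$$

With $dx$ denoting uniform probability measure, define

$$
J(S,w)=\log\int\mathbf 1_{\{\rho_w\|x\|_\infty\le K^{-1/2}\}}\exp\Big\{\sum_ku_k\big(\xi_k\cdot(w,\rho_wx)\big)\Big\}\,dx,
$$

$$
Z_S=c_{N,K}\int_{|w|<1}\rho_w^{N-K-2}e^{J(S,w)}\,dw .
$$

Outside its $K$ largest coordinates, a unit vector has entries of size at most $K^{-1/2}$. Hence

$$
\max_SZ_S\le Z_{N,M}\le\sum_SZ_S.\tag{18}
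$$

**Lemma 6.4** (One section). *Uniformly in $S$ and $|w|\le1$, we have $|\mathbb EJ(S,w)-NP(w)|\le CN^{11/12}$.*

*Proof.* Condition on the potentials and on the columns in $S$. Apply Lemma 6.3 to the vector $\rho_wx$, with $h=K^{-1/2}$. The other columns become Gaussian at cost $CN^{11/12}$.

We next remove the indicator. For large $N$, its event has uniform probability at least $3/4$. The averaged Gibbs measure of the unrestricted Gaussian model is uniform, by rotation invariance. By Markov's inequality, the restricted and unrestricted logarithms differ by at most $\log2$ with probability at least $1/2$. Both have standard deviation $O(\sqrt N)$, by Lemma 2.3. Their means therefore differ by $O(\sqrt N)$.

What remains is the Gaussian spherical perceptron with $N-K$ spins, $M$ rows, and i.i.d. potentials distributed as $u^w$. Theorem 2.1 evaluates it with error $O(N^{5/6}\log^2N)$, uniformly in $w$. Replacing $N-K$ by $N$ in the variational value costs $O(K)$. $\square$

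**Proposition 6.5** (The localized formula). *We have*

$$
|\mathbb E\log Z_{N,M}-N\mathcal P^\xi_{\mathrm S}(\alpha,u)|\le CN^{11/12}\sqrt{\log N}.
$$

*Proof. Lower bound.* Choose $w\in\ell^2$ that attains the supremum in (1) up to $1/N$. Since $P$ is bounded, $\rho_w\ge c$ for a constant $c>0$.

We first shorten $w$. Let $K'=\lfloor K/2\rfloor$, and keep the $K'$ largest coordinates of $w$. The remaining ones have some norm $b\le1$, and each has size at most $K'^{-1/2}$. Replace them by $K'$ coordinates equal to $b/\sqrt{K'}$. The resulting vector $w^0\in\mathbb R^K$ has the same norm as $w$.

The Wasserstein form of the Berry–Esseen theorem [14] gives, for every $v\in\ell^2$,

$$
W_1\Big(\sum_iv_i\xi^{(i)},\,|v|g\Big)\le C\,\mathbb E|\xi|^3\,\|v\|_\infty .
$$

Apply this to the old and new tails. It yields $W_1(\Xi_w,\Xi_{w^0})\le CK^{-1/2}$. Lemma 6.2 then gives $|P(w)-P(w^0)|\le CK^{-1/2}$.

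Fix $S$ and restrict the integral defining $Z_S$ to the ball of radius $1/N$ around $w^0$. This ball has volume at least $N^{-2K}$. On it, $\log\rho+P$ varies by $O(1/N)$. Jensen's inequality, (18), and Lemma 6.4 give

$$
\mathbb E\log Z_{N,M}\ge N\{\log\rho_{w^0}+P(w^0)\}-CN^{11/12}\ge N\mathcal P^\xi_{\mathrm S}(\alpha,u)-CN^{11/12}.
$$

*Upper bound.* Cover the hemisphere $\{(w,\rho_w):|w|\le1\}\subset\mathbb R^{K+1}$ by at most $(CN)^{K+1}$ compact subsets of diameter at most $1/N$. In each subset, choose a point with the smallest value of $\rho$. Thus every $w$ has a representative $w'$ with $\rho_{w'}\le\rho_w$. The indicator in $J$ can only increase when $w$ is replaced by $w'$, so

$$
J(S,w)\le J(S,w')+L\|\xi\|_{2\to1}/N,\qquad P(w')\le P(w)+C/N .
$$

There are $e^{O(K\log N)}$ pairs $(S,w')$. Lemma 2.3 with $\lambda=\sqrt{K\log N/N}$ gives

$$
\mathbb E\max_{S,w'}\{J(S,w')-\mathbb EJ(S,w')\}\le C\sqrt{NK\log N}.
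$$

Combining this with (18) and Lemmas 6.1 and 6.4, we obtain

$$
\mathbb E\log Z_{N,M}\le\sup_{|w|<1}\big\{(N-K-2)\log\rho_w+NP(w)\big\}+CN^{11/12}\sqrt{\log N}.
$$

If $\rho_w$ is below a sufficiently small constant, the expression in braces is at most $NP(0)$. Otherwise it is at most $N\{\log\rho_w+P(w)\}+CK$. In both cases it is at most $N\mathcal P^\xi_{\mathrm S}(\alpha,u)+CK$. $\square$

## 6.3 Proof of the main theorem

*Proof of Theorem 1.1.* Replacing $u$ by $u-u(0)$ lowers $F_{N,M}$ by $N^{-1}\sum_ku_k(0)$ and lowers $\mathcal P_\kappa^\xi$ by $\alpha\,\mathbb Eu(0)$. This leaves (ii) unchanged. By the $L^1$ law of large numbers, it also leaves (i) unchanged. We therefore assume $u(0)=0$. Then $\mathbb E\Phi_{u^w}(q)$ is bounded uniformly in $w$ and $q$, so $\mathcal P_\kappa^\xi$ is Lipschitz in $\alpha$.

*Error bounds.* For Ising spins, combine Theorem 2.1 with Lemma 6.3 at $h=N^{-1/2}$. For spherical spins and sub-Gaussian patterns, use Proposition 6.5. If $\xi$ is Gaussian, both Theorem 2.1 and Proposition 6.5 apply. Letting $N\to\infty$ shows that $\mathcal P^\xi_{\mathrm S}=\mathcal P_{\mathrm S}$, and Theorem 2.1 gives the remaining bound.

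*Finite variance.* Fix $b>0$. Truncating, centering, and rescaling $\xi$ produces a bounded variable $\xi'$ with mean zero, variance one, and $\mathbb E(\xi-\xi')^2\le b^2$. Couple the two pattern matrices entry by entry. Lemma 6.1, applied to their difference, gives

$$
\limsup_N\mathbb E|F_{N,M}-F'_{N,M}|\le Lb(\alpha+2\sqrt\alpha).
$$

Also $\mathbb E|\Xi_w-\Xi'_w|\le b$ for every $w$. Hence $|\mathcal P^\xi_\kappa-\mathcal P^{\xi'}_\kappa|\le\alpha Lb$, by Lemma 6.2. For the bounded variable $\xi'$, part (ii) and Lemma 2.3 give convergence in $L^1$. Letting $b\downarrow0$ proves (i). $\square$

## References

[1] M. Aizenman, R. Sims, and S. L. Starr, *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B 68 (2003), 214403.

[2] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

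[3] P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.

[4] *Asymptotics of norms of random rectangular matrices*, arXiv:2612.41302.

[5] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, *Free energy of non-convex vector spin glasses*, arXiv:2610.18744.

[6] J. Boursier and J.-C. Mourrat, *Free energy of non-convex multi-species Ising spin glasses with external fields*, arXiv:2610.18350.

[7] F. Camilli, P. Contucci, F. Gerace, and E. Mingione, *Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula*, arXiv:2612.04281.

[8] F. Camilli, P. Contucci, and E. Mingione, *Interpolation is all you need: mean-field spin-glasses beyond convexity*, arXiv:2612.24240.

[9] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[10] H.-B. Chen, V. Issa, and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.

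[11] H.-B. Chen and J.-C. Mourrat, *On Hamilton–Jacobi equations and perceptron models*, arXiv:2611.20870.

[12] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields 176 (2020), 737–755.

[13] E. Gardner, *The space of interactions in neural network models*, J. Phys. A 21 (1988), 257–270.

[14] L. Goldstein, *$L^1$ bounds in normal approximation*, Ann. Probab. 35 (2007), 1888–1930.

[15] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. 233 (2003), 1–12.

[16] G. Györgyi and P. Reimann, *Beyond storage capacity in a single model neuron: continuous replica symmetry breaking*, J. Stat. Phys. 101 (2000), 679–702.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] A. Montanari and B. Saeed, *Universality of empirical risk minimization*, arXiv:2202.08832.

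[19] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

[20] J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys. 2 (2021), 281–339.

[21] S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proceedings of SODA 2023, 638–674.

[22] OpenAI, *The free energy of the Ising random perceptron*, manuscript, September 24, 2026.

[23] OpenAI, *The free energy of the spherical random perceptron*, manuscript, September 24, 2026.

[24] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[25] *Parisi formula for Ising and spherical perceptrons*, working draft posted on Hexagon, October 7, 2026.

[26] M. Shcherbina and B. Tirozzi, *Rigorous solution of the Gardner problem*, Commun. Math. Phys. 234 (2003), 383–422.

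[27] M. Talagrand, *Mean Field Models for Spin Glasses, Volume I*, Springer, 2011.

[28] M. Talagrand, *Free energy of the spherical mean field model*, Probab. Theory Related Fields 134 (2006), 339–382.
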